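# The Trade-off Between Batches and Solves in Sandwich Approximation of Convex Pareto Surfaces

Claude

*Autonomous unpublished manuscript*

We consider the approximation of a convex Pareto surface by weighted-sum problems that are solved in $r$ consecutive batches of $N$ problems each. The number of objectives $n=d+1$ is fixed, the objectives take values in $[0,1]$, and the solves are exact. The complexity of a surface at tolerance $\delta$ is the number of simplices of weights needed for the optimal value to be within $\delta$ of an affine function on each. For every regular growth profile of this complexity and every fixed $r$, we determine the smallest error that can be guaranteed with probability $3/4$, up to logarithmic factors in $N$. One randomized sandwich algorithm attains this error for all profiles without knowing the profile. When the complexity is at most of order $\delta^{-k/2}$, as for a smooth $k$-dimensional trade-off, the optimal error for $r\ge2$ is $N^{-(2+\theta+\dots+\theta^{r-2})/d}$ up to logarithms, where $\theta=2(d-k)/(2d-k)$. For $0<k<d$, reaching error $\varepsilon$ with batches of size $\varepsilon^{-k/2}$ times a suitable power of $\log(1/\varepsilon)$ takes $(1+o(1))\log\log(1/\varepsilon)/\log(1/\theta)$ batches. The lower bounds hold for all randomized weighted-sum algorithms, already on multiobjective linear programs.

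*Key words*: multicriteria optimization; sandwich algorithms; parallel algorithms; adaptivity; oracle complexity

## 1. Introduction

A convex multicriteria problem is often explored by computing a database of efficient solutions and letting a decision maker interpolate between them (Monz et al. 2008). In radiation therapy planning, each entry of the database is a treatment plan obtained from a large weighted-sum problem. Such problems can be solved simultaneously once their weights are known. The waiting time therefore depends both on the number of solves and on how often one must wait for results before choosing further weights.

Two established ways of choosing weights are opposite extremes in this respect. Weights that are fixed in advance or drawn at random need no feedback, but can cover the Pareto surface poorly (Das and Dennis 1997). Sandwich algorithms maintain an inner and an outer approximation and solve next where the two differ most (Solanki et al. 1993, Craft et al. 2006, Rennen et al. 2011). They certify their accuracy, but each weight depends on all earlier solves through a nonconvex subproblem. Bokrantz and Forsgren (2013) made this subproblem tractable for about ten objectives by enumerating the vertices of the outer approximation.

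Feedback lets an algorithm exploit a surface that is simpler than the worst case. With $d+1$ objectives, the worst surfaces need on the order of $\varepsilon^{-d/2}$ points for error $\varepsilon$. Clinical plan databases, in contrast, appear to be governed by a few main trade-offs (Craft and Bortfeld 2008, Spalke et al. 2009). This paper asks how many rounds of feedback are needed to benefit from such simplicity.

We measure a surface by a quantity $K(\delta)$ that is at most the vertex count of any nondegenerate outer approximation with error bound $\delta$. Our main result gives matching upper and lower bounds on the error after $r$ batches, for every regular bound on the growth of $K$. In the special case that $K(\delta)$ is at most of order $\delta^{-k/2}$, with $0\le k\le d$, the optimal error for fixed $d$ and $r$ is $N^{-\beta_r}$ up to logarithms, where

$$
\beta_r=\frac1d\Big(1+\sum_{j=0}^{r-2}\theta^j\Big),\qquad \theta=\frac{2(d-k)}{2d-k}. \tag{1}
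$$

One batch gives the exponent $1/d$. Two batches give $2/d$, which is the worst-case exponent of fully sequential methods. Low dimension starts to help with the third batch, and for $k>0$ the exponent then converges geometrically to $2/k$. With ten objectives and $k=3$, the first four exponents are about $0.11$, $0.22$, $0.31$, and $0.38$, and the limit is $0.67$.

A second special case concerns a single tolerance $\varepsilon$. If $K(\varepsilon)\le H\le\varepsilon^{-d/2}$ and $r\ge2$ is fixed, the optimal batch size is $H^{1-2/r}\varepsilon^{-d/r}$ up to logarithms. For two or three objectives, the same holds when $H$ bounds the size of a smallest $\varepsilon$-approximation in objective space.

## 2. Preliminaries

### 2.1. Notation and Terminology

Let $n\ge2$ and $d=n-1$. We write $e$ for an all-ones vector and $e_i$ for a unit vector. The weight simplex $\Delta=\{w\in\mathbb R^n_+:e^Tw=1\}$ is identified with a subset of $\mathbb R^d$ through its first $d$ coordinates. The map $\pi(z)=(z_1-z_n,\dots,z_d-z_n)$ projects along $e$, and

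$$
y^Tz=\sum_{i\le d}y_i\,\pi(z)_i\qquad\text{whenever } e^Ty=0 .
$$

Lebesgue measure is denoted by $\operatorname{vol}$, and the polar of a set $S$ by $S^\circ$. Logarithms are to base two, and $0^0=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change between occurrences.

### 2.2. Problem Formulation

We minimize continuous convex objectives $f=(f_1,\dots,f_n)$ over a nonempty compact convex set $X$. The objectives are normalized so that $Z=f(X)\subseteq[0,1]^n$. A *solve* at $w\in\Delta$ returns a minimizer of $w^Tf$ over $X$. The optimal value

$$
g(w)=\min_{z\in Z}w^Tz
$$

is a concave function of $w$.

An *$r$-batch algorithm* submits $r$ consecutive sets of at most $N$ weights. Each set may depend on internal randomness and on the objective vectors returned for the earlier sets. The algorithm has no other information about the problem.

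The *error* of the algorithm is the least $\varepsilon\ge0$ such that, for every $z\in Z$, some convex combination $x$ of the returned solutions satisfies $f(x)\le z+\varepsilon e$. An ordering cone $\{z:Tz\ge0\}$, with $T$ a nonnegative $n\times n$ matrix whose rows sum to one, is accommodated by replacing $f$ with $Tf$.

### 2.3. Quantifying the Approximation Error

Suppose that weights $w_j$ have produced objective vectors $p_j$. The usual inner and outer approximations are

$$
Z_{\rm in}=\operatorname{conv}\{p_j\}+\mathbb R^n_+,\qquad Z_{\rm out}=\{z:w_j^Tz\ge w_j^Tp_j\ \text{for all }j\}.
$$

Let $O=Z_{\rm out}\cap[0,1]^n$, and let $P$ consist of $e$ and the points $p_j$. Both $P$ and $Z$ are contained in $O$. Define

$$
g_{\rm in}(w)=\min_{p\in P}w^Tp,\qquad g_{\rm out}(w)=\min_{z\in O}w^Tz,\qquad \gamma=g_{\rm in}-g_{\rm out},\qquad \Gamma=\max_\Delta\gamma .
$$

Then $g_{\rm out}\le g\le g_{\rm in}$. The gap $\gamma$ takes values in $[0,1]$, is 1-Lipschitz in the $\ell_1$ norm of $\mathbb R^n$, and does not increase when solves are added.

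After the first solve, the minimax theorem shows that $\Gamma$ is the least $\varepsilon$ with $O+\varepsilon e\subseteq Z_{\rm in}$. By convexity of $f$, the error is at most $\Gamma$. The number $\Gamma$ can be computed by one linear program per vertex of $O$, as in Bokrantz and Forsgren (2013).

Their error bound uses $Z_{\rm out}$ in place of $O$. It can be made at most $\Gamma$ at the price of a factor $2^n$ in the batch size. Along with each weight, solve the unit weights and the normalized nonzero restrictions of that weight to subsets of the coordinates. If $z$ satisfies all the resulting inequalities, then the componentwise minimum of $z$ and $e$ lies in $O$, as is seen from the restrictions to $\{i:z_i\le1\}$. Hence $z+\Gamma e\in Z_{\rm in}$.

### 2.4. The Complexity of a Pareto Surface

DEFINITION 2.1 (COMPLEXITY). For $0<\delta\le1$, let $K(\delta)$ be the least number of $d$-simplices in $\Delta$ that cover $\Delta$ and on each of which $g$ differs from some affine function by at most $\delta$.

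The function $K$ is nonincreasing, and $K(1)=1$.

PROPOSITION 2.1. *The complexity satisfies the following bounds.*

(i) *Suppose that the solved weights include $e_1,\dots,e_n$, that every vertex of $Z_{\rm out}$ lies on exactly $n$ facets, and that $Z_{\rm out}+\delta e\subseteq Z_{\rm in}$. Then $K(\delta)$ is at most the number of vertices of $Z_{\rm out}$.*

(ii) *If $n\le3$ and $S\subseteq Z$ is finite with $Z+\delta e\subseteq\operatorname{conv}(S)+\mathbb R^n_+$, then $K(\delta)\le C|S|$.*

(iii) *Suppose that the objectives are $\mu$-strongly convex with $\Lambda$-Lipschitz gradients, and that all weighted-sum minimizers are interior to $X$. If these minimizers can be covered by $O(\rho^{-k})$ balls of radius $\rho$ as $\rho\to0$, then $K(\delta)=O(\delta^{-k/2})$, with a problem-dependent constant.*

PROOF. In (i), the normal cones at the vertices cut $\Delta$ into simplices. On the simplex of a vertex $v$ we have $w^Tv\le g(w)\le w^Tv+\delta$.

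In (ii), the function $\min_{p\in S}w^Tp$ is within $\delta$ of $g$. It divides an interval or a triangle into at most $|S|$ convex regions. By Euler's formula, these can be triangulated with $C|S|$ simplices.

In (iii), we may center the balls at minimizers $x_j$. Consider the polytope of weights satisfying $\|\sum_iw_i\nabla f_i(x_j)\|_\infty\le\Lambda\rho$, where the norm refers to an orthonormal basis of the span of the $n$ gradients. It has at most $3n$ facets and contains every weight whose minimizer is within $\rho$ of $x_j$. On this polytope, strong convexity gives $0\le w^Tf(x_j)-g(w)\le n\Lambda^2\rho^2/(2\mu)$. Take $\rho$ proportional to $\sqrt\delta$ and triangulate the full-dimensional polytopes. $\square$

DEFINITION 2.2 (REGULAR PROFILE). A *regular profile* is a nonincreasing function $\kappa:(0,1]\to[1,\infty)$ such that $\kappa(1)=1$ and $\delta^{d/2}\kappa(\delta)$ is nondecreasing. A problem *has profile $\kappa$ with constant $A\ge1$* if

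$$
K(\delta)\le A\,\kappa(\delta)\log(2/\delta) \tag{2}
$$

for all $\delta\in(0,1]$.

Regularity says that complexity grows no faster than for a sphere. It implies that $\kappa$ is continuous and that $\delta\mapsto\delta^d\kappa(\delta)$ is an increasing bijection of $(0,1]$. The logarithm in (2) allows us to use the same class of problems for every $r$.

## 3. The Batch Sandwich Algorithm

### 3.1. The Algorithmic Idea

A gap in the sandwich is witnessed by a weight together with a point of the outer approximation that beats all known solutions at that weight. Facet enumeration fixes the weight and optimizes the point, while vertex enumeration does the reverse. We leave both free and sample the pair.

Let $Y=O+[0,1]^n\subseteq[0,2]^n$. For $0\le\eta\le1$, define

$$
G_\eta(w)=\{z\in Y:w^Tz\le g_{\rm in}(w)+\eta\},\qquad U_\eta=\{(w,q):w\in\Delta,\ q\in\pi G_\eta(w)\}.
$$

We call $U_\eta\subseteq\mathbb R^{2d}$ the *uncertainty set* at level $\eta$, and put

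$$
V_\eta(w)=\operatorname{vol}\pi G_\eta(w),\qquad \Phi(\eta)=\operatorname{vol}U_\eta=\int_\Delta V_\eta(w)\,dw .
$$

A *weight of level $\eta$* is the first component of a uniformly random point of $U_\eta$. Its density is $V_\eta/\Phi(\eta)$.

**Algorithm 3.1** (The Batch Sandwich Algorithm)

Given $r\ge1$ and $N\ge2$, set $J=\lceil r\log N\rceil$ and $L=J+2$. Start with no solves and repeat the following steps $r$ times.

1. If $\Gamma\le N^{-r}$, stop.
2. For each of the $L$ levels $\eta\in\{0,1,2^{-1},\dots,2^{-J}\}$, draw $\lfloor N/L\rfloor$ independent weights of level $\eta$.
3. Solve all drawn weights as one batch, and update the approximations.

Membership in $U_\eta$ is a linear feasibility problem, and Lemma 4.2 below gives $\Phi(\eta)\ge c(\Gamma+\eta)^d$. Step 2 can therefore be carried out by rejection sampling. For fixed $n$ and $r$, the expected number of linear programs is polynomial in $N$.

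### 3.2. Main Results

Given a regular profile $\kappa$ and a real number $M\ge1$, set $\eta_0=1$ and define $\eta_1,\eta_2,\dots$ by

$$
\kappa_t=\kappa(\eta_t),\qquad \varphi_t=\kappa_t\eta_t^d,\qquad \varphi_{t+1}=\frac{\kappa_t\varphi_t}{M}. \tag{3}
$$

The error scale for $r$ batches is

$$
E_r(\kappa,M)=\big(\varphi_{r-1}/M\big)^{1/d}. \tag{4}
$$

Informally, $\varphi_t$ is the uncertainty volume after $t$ batches. It is spread over $\kappa_t$ regions, and the next batch divides it by the number $M/\kappa_t$ of solves per region.

The recursion is well defined. If $\kappa_t\le M$, then $\varphi_{t+1}\le\varphi_t$, so $\eta_{t+1}\le\eta_t$. Regularity then gives $\kappa_{t+1}\varphi_{t+1}\le\kappa_t\varphi_t=M\varphi_{t+1}$, so $\kappa_{t+1}\le M$. Since also $\varphi_t\ge M^{-t}$, we have

$$
1=\eta_0\ge\eta_1\ge\dots\ge\eta_{r-1}\ge E_r(\kappa,M)\ge M^{-r/d}. \tag{5}
$$

THEOREM 3.1. *There is a constant $C_0=C_0(n)$ with the following property. Let $\kappa$ be a regular profile, let $A,M\ge1$, and suppose that (2) holds at $\delta=\eta_0,\dots,\eta_{r-2}$. If*

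$$
N\ge C_0\,A\,M\,L^{n+2},
$$

*then Algorithm 3.1 ends with $\Gamma\le E_r(\kappa,M)$ with probability at least $3/4$. This holds whichever minimizers the solver returns.*

Because $K(1)=1$, the hypothesis on $K$ is automatic for $r\le2$.

THEOREM 3.2. *There is a constant $A_0=A_0(n)$ with the following property. Let $\kappa$ be a regular profile, let $r,N\ge1$, and put $M=4rN$. For every randomized $r$-batch algorithm with batch size $N$, there is a multiobjective linear program of profile $\kappa$ with constant $A_0$ on which the error is at least*

$$
\frac{E_r(\kappa,M)}{32d\,(768d)^r}
$$

*with probability at least $3/4$. Here the solver returns the lexicographically smallest optimal objective vector. Moreover, $Z$ has at most $A_0r\kappa_{r-1}$ vertices, and $K(\delta)\le A_0r\kappa_{r-1}$ for all $\delta$.*

The upper bound concerns the certificate $\Gamma$, whereas the lower bound concerns the actual error. The two therefore have the same optimal rate.

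### 3.3. Relation to Previous Work

Rote (1992) proved the quadratic convergence of univariate sandwich algorithms. Rates for sequential methods in higher dimensions go back to Kamenev's theory of adaptive polyhedral approximation (see Lotov et al. 2004). Lammel and Küfer (2023) established such rates for Pareto sandwich algorithms, and Ararat et al. (2024) did so for a norm-minimizing scalarization. For two objectives, Daskalakis et al. (2016) compared the chord algorithm with the best approximation of each instance. These results concern the total number of solves.

Lotov and Maiskaya (2012) studied nonadaptive choices of weights. Bokrantz (2013) proposed a distributed method for radiation therapy, and Alshahrani (2026) studied parallel and batch versions of norm minimization. To our knowledge, matching upper and lower bounds for a general number of weighted-sum batches have not been published. The restriction to weighted sums matters: with nearest-point queries, the constructions of Dudley (1974) and Bronshtein and Ivanov (1975) attain the worst-case rate without feedback.

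Several of our tools are adapted from convex geometry. Lemma 4.1 is a version of the stability of caps and Macbeath regions (Bárány and Larman 1988). Volume products were used to count or sample caps by Naszódi et al. (2020) and Arya et al. (2022). The logarithmic integral in Proposition 4.3 parallels the volume growth of polytopal Hilbert geometries (Vernicos and Walsh 2021). The new step is Proposition 4.1, which quantifies how a batch reduces the joint volume of unresolved weights and points.

Trade-offs between rounds and queries are known for bandit problems (Perchet et al. 2016), stochastic convex optimization (Duchi et al. 2018), local search (Brânzei and Li 2021), and stationary points (Zhou et al. 2025). Our lower bound borrows the idea of nested hidden perturbations, as used by Duchi et al. (2018). Here the perturbations must also branch, while respecting a complexity bound at every scale.

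## 4. Analysis of the Algorithm

### 4.1. Local Geometry of the Uncertainty Set

Fix the current solves and a level $\eta\in[0,1]$, and abbreviate $G=G_\eta$ and $V=V_\eta$. For $w\in\Delta$, put $s(w)=\gamma(w)+\eta$ and choose $z_w\in O$ attaining $g_{\rm out}(w)$. For $e^Ty=0$ and $\tau>0$, define

$$
\|y\|_w=\max_{z,z'\in G(w)}y^T(z-z'),\qquad B(w,\tau)=\{\bar w\in\Delta:\|\bar w-w\|_w\le\tau\}.
$$

LEMMA 4.1. *If $s(w)>0$ and $\bar w\in B(w,s(w)/3)$, then*

$$
z_w+\tfrac12\big(G(w)-z_w\big)\subseteq G(\bar w)\subseteq z_w+2\big(G(w)-z_w\big).
$$

*In particular, $V(\bar w)\ge2^{-d}V(w)$, and $\|\cdot\|_w$ and $\|\cdot\|_{\bar w}$ differ by a factor of at most two.*

PROOF. Write $s=s(w)$, $y=\bar w-w$, and $a(z)=w^T(z-z_w)$. Then $a\ge0$ on $Y$, and $G(w)=\{z\in Y:a(z)\le s\}$. A point of $Y$ with $a(z)>s$ enters $G(w)$ when contracted toward $z_w$ by the factor $s/a(z)$. Therefore

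$$
|y^T(z-z_w)|\le\tfrac13\max\{s,a(z)\}\qquad\text{for all }z\in Y. \tag{6}
$$

The minimum of $a$ over $P$ is $\gamma(w)\le s$, and the function $t\mapsto t-\frac13\max\{s,t\}$ is increasing. Applying (6) to the points of $P$ thus gives

$$
\tfrac23s\le g_{\rm in}(\bar w)+\eta-\bar w^Tz_w\le\tfrac43s. \tag{7}
$$

If $z\in G(w)$, then $\bar w^T(z-z_w)\le4s/3$. By (7), the midpoint of $z$ and $z_w$ belongs to $G(\bar w)$.

If $z\in G(\bar w)$, then (6) and (7) give $a(z)-\frac13\max\{s,a(z)\}\le4s/3$, so $a(z)\le2s$. The midpoint of $z$ and $z_w$ then belongs to $G(w)$. $\square$

LEMMA 4.2. *If $0<\tau\le s(w)/3$, then $\int_{B(w,\tau)}V\ge c\tau^d$.*

PROOF. Write $s=s(w)\le2$. The set $G(w)$ contains $z_w$ and the points $z_w+\min\{1,s/w_i\}e_i$, with $s/0=\infty$. It is contained in $[0,2]^n$. Hence

$$
|y_i|\le(1+w_i/s)\|y\|_w,\qquad \|y\|_w\le2\|y\|_1 .
$$

Consider the vectors

$$
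\bar w=\Big(1-\frac\tau8\Big)w+\frac{\tau}{8n}e+y,\qquad e^Ty=0,\quad\|y\|_w\le\frac\tau{8n}.
$$

They satisfy $\bar w_i\ge w_i\big(1-\tau/8-\tau/(8ns)\big)\ge0$ and $\|\bar w-w\|_w\le\tau/2+\tau/(8n)\le\tau$. Thus $B(w,\tau)$ contains a translate of

$$
\frac\tau{8n}\big(\pi G(w)-\pi G(w)\big)^\circ .
$$

By John's theorem, a translate of $\pi G(w)$ lies between a centered ellipsoid and its dilate by the factor $d$. The polar above therefore has volume at least $c/V(w)$. It remains to use the bound $V\ge2^{-d}V(w)$ on $B(w,\tau)$. $\square$

### 4.2. The Effect of One Batch

A superscript "$+$" refers to the state after the next batch. Probabilities in this subsection are conditional on the current state. We begin with a lemma on random cutting planes.

LEMMA 4.3. *Let $B\subseteq\mathbb R^d$ be a convex body, and let $\nu:B\to\mathbb R^d$ be measurable and nonzero almost everywhere. Say that $\bar w\in B$ cuts $w\in B$ if $(w-\bar w)^T\nu(\bar w)<0$. Draw $N'$ independent points from a density on $\mathbb R^d$ that is at least $\rho>0$ on $B$. The expected volume of the points of $B$ that no sample cuts is at most $2^{d+1}/(\rho N')$.*

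PROOF. Let $h(w)$ be the volume of the set of points that cut $w$, and put $S_t=\{w\in B:h(w)\le t\}$. For almost every pair $(w,w')\in S_t^2$, the midpoint of the pair cuts one of its two members. For fixed $w$, the points $w'\in B$ for which the midpoint cuts $w$ have volume at most $2^dh(w)$. Therefore

$$
(\operatorname{vol}S_t)^2\le2\int_{S_t}2^dh(w)\,dw\le2^{d+1}t\operatorname{vol}S_t,
$$

so $\operatorname{vol}S_t\le2^{d+1}t$. A point $w$ remains uncut with probability at most $\exp(-\rho N'h(w))$. The expected uncut volume is thus at most

$$
\int_B\exp(-\rho N'h(w))\,dw=\int_0^\infty\rho N'\exp(-\rho N't)\operatorname{vol}S_t\,dt\le\frac{2^{d+1}}{\rho N'}.\qquad\square
$$

PROPOSITION 4.1. *If a batch contains $N'\ge1$ independent weights of level $\eta\in(0,1]$, then*

$$
\mathbb E\,\Phi^+(0)\le C\,\frac{\Phi(\eta)^2}{\eta^dN'} .
$$

PROOF. Use the norms and balls of level $\eta$. By Lemma 4.2, a pairwise disjoint family of balls $B(c_i,\eta/15)$ has at most $C\Phi(\eta)/\eta^d$ members. Take a maximal such family.

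For any $w\in\Delta$, the ball $B(w,\eta/15)$ meets some $B(c_i,\eta/15)$ at a point $\bar w$. Two applications of Lemma 4.1 give

$$
\|w-c_i\|_{c_i}\le\|\bar w-c_i\|_{c_i}+4\|w-\bar w\|_w\le\eta/3 .
$$

The convex bodies $B_i=B(c_i,\eta/3)$ therefore cover $\Delta$. On $B_i$, the sampling density is at least $\rho_i=2^{-d}V_\eta(c_i)/\Phi(\eta)$.

Let $(w,q)\in U_0^+$ with $w\in B_i$, and write $q=\pi(z)$ with $z\in G_0^+(w)\subseteq G_\eta(w)$. By Lemma 4.1, $q$ lies in a set $D_i$ of volume $2^dV_\eta(c_i)$ that does not depend on the batch. If $\bar w$ is a sampled weight and $p$ is the vector returned for it, then $w^Tz\le w^Tp$ and $\bar w^Tz\ge\bar w^Tp$. Hence

$$
(w-\bar w)^T(p-z)\ge0. \tag{8}
$$

At almost every $\bar w$, the concave function $g$ is differentiable and $\pi(p)=\nabla g(\bar w)$. Inequality (8) then says that $\bar w$ does not cut $w$ for the field $\nu=\nabla g-q$. For all but countably many $q$, this field is nonzero almost everywhere.

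Apply Lemma 4.3 for each such $q\in D_i$ and integrate over $q$. The part of $U_0^+$ above $B_i$ has expected volume at most

$$
\operatorname{vol}(D_i)\,\frac{2^{d+1}}{\rho_iN'}=\frac{2^{3d+1}\Phi(\eta)}{N'} .
$$

Summing over $i$ completes the proof. $\square$

The next result converts a small uncertainty volume into a uniform error bound.

PROPOSITION 4.2. *If $\Gamma>0$ and a batch contains $N'$ independent weights of level $0$, then for $0<\tau\le1$,*

$$
\Pr(\Gamma^+>4\tau)\le C\tau^{-d}\exp\big(-cN'\tau^d/\Phi(0)\big).
$$

PROOF. Use the norms and balls of level $0$, and fix $w$ with $\gamma(w)\ge3\tau$. Suppose that some $\bar w\in B(w,\tau)$ is solved and returns $p$. Let $z\in O^+$ attain $g_{\rm out}^+(w)$.

We have $p\in G_0(\bar w)$ and $z\in G_0(w)$. By Lemma 4.1, both points belong to $z_w+2(G_0(w)-z_w)$. Since $\bar w^T(p-z)\le0$, it follows that

$$
\gamma^+(w)\le w^T(p-z)\le(w-\bar w)^T(p-z)\le2\tau .
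$$

By Lemma 4.2, the batch misses $B(w,\tau)$ with probability at most $\exp(-cN'\tau^d/\Phi(0))$.

Take a union bound over an $\ell_1$ net of $\Delta$ with mesh $\tau$ and at most $C\tau^{-d}$ points. Outside the exceptional event, $\gamma^+\le3\tau$ on the net. The Lipschitz property then gives $\Gamma^+\le4\tau$. $\square$

### 4.3. Relating Uncertainty to Complexity

PROPOSITION 4.3. *For any set of solves and any $\eta\in(0,1]$,*

$$
\Phi(\eta)\le2^{d+1}\Phi(0)+CK(\eta)\,\eta^d\log^d(2/\eta).
$$

PROOF. For $q\in\pi Y$, let $z(q)$ be the lowest point of $Y$ on the line $\pi^{-1}(q)$. The function $F_q(w)=g_{\rm in}(w)-w^Tz(q)$ is concave, and $(w,q)\in U_\eta$ if and only if $F_q(w)\ge-\eta$. We cover $U_\eta$ by three parts.

The first part consists of the pairs with $\gamma(w)\ge\eta$. For such $w$, we have $G_\eta(w)\subseteq z_w+2(G_0(w)-z_w)$. Integrating over $w$ bounds the volume of this part by $2^d\Phi(0)$.

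The second part consists of the pairs with $\max_\Delta F_q\ge\eta$. For such $q$, contraction by one half toward a maximizer maps $\{F_q\ge-\eta\}$ into $\{F_q\ge0\}$. Integrating over $q$ again gives the bound $2^d\Phi(0)$.

For each remaining pair, the point $z=z(q)$ satisfies

$$
w^Tz\le g(w)+2\eta,\qquad \bar w^Tz\ge g(\bar w)-\eta\quad\text{for all }\bar w\in\Delta .
$$

Let $S$ be one of the $K(\eta)$ simplices of Definition 2.1, and choose $\bar z\in\mathbb R^n$ with $|g(\bar w)-\bar w^T\bar z|\le\eta$ on $S$. If $w\in S$, then $(w-\bar w)^T(z-\bar z)\le5\eta$ for all $\bar w\in S$. Equivalently,

$$
q\in\pi(\bar z)+5\eta\,(w-S)^\circ .
$$

Let $\lambda_0,\dots,\lambda_d>0$ be the barycentric coordinates of an interior point $w$ of $S$. Then

$$
\operatorname{vol}(w-S)^\circ=\frac{1}{(d!)^2\operatorname{vol}(S)\,\lambda_0\cdots\lambda_d}.
$$

By affine invariance, it suffices to verify this for the standard simplex. In that case the polar has the vertices $e_i/\lambda_i$ and $-e/\lambda_0$, and the formula follows by computing a determinant.

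Put $\omega=(\eta/2)^d$. Some barycentric coordinate is always at least $1/n$. Integrating over the other $d$ coordinates shows that the weights in $S$ with all $\lambda_i\ge\omega$ contribute at most $C\eta^d\log^d(1/\omega)$. The other weights in $S$ have volume at most $C\omega$, and $\operatorname{vol}\pi Y\le C$. Summing over the simplices proves the claim. $\square$

### 4.4. Proof of the Upper Bound

PROOF OF THEOREM 3.1. For $C_0$ large enough, we have $M\le N$ and $N'=\lfloor N/L\rfloor\ge N/(2L)$. If the algorithm stops early, then $\Gamma\le N^{-r}\le E_r(\kappa,M)$ by (5). We therefore need only consider batches that are carried out.

Let $\Phi_t$ be the function $\Phi$ after $t$ batches. Put $R=C_1AL^n$, where $C_1\ge1$ bounds the volume of $\Delta\times\pi[0,2]^n$. Then

$$
\frac{N'}{RM}\ge\frac{C_0}{2C_1}L. \tag{9}
$$

We show that, with probability at least $7/8$,

$$
\Phi_t(0)\le R\varphi_t\qquad\text{for }t=0,\dots,r-1. \tag{10}
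$$

The case $t=0$ holds by the choice of $C_1$. Suppose that (10) holds for some $t\le r-2$. By (5), one of the levels of the algorithm satisfies $\eta_t\le\eta<2\eta_t$, and $\log(2/\eta_t)\le L$. Thus $K(\eta)\le K(\eta_t)\le A\kappa_tL$, and Proposition 4.3 gives $\Phi_t(\eta)\le CR\varphi_t$. Proposition 4.1 and (3) now yield

$$
\mathbb E\,\Phi_{t+1}(0)\le\frac{CR^2\varphi_t^2}{\eta_t^dN'}=\frac{CRM}{N'}\,R\varphi_{t+1}.
$$

Since $L\ge r$, Markov's inequality and (9) show that (10) fails at $t+1$ with conditional probability at most $1/(8r)$, provided that $C_0$ is large enough. This proves the claim.

For the last batch, apply Proposition 4.2 with $\tau=E_r(\kappa,M)/4$. Under (10), we have $\tau^d/\Phi_{r-1}(0)\ge4^{-d}/(RM)$. By (5), we also have $\tau^{-d}\le4^dN^r\le4^d2^L$. The conditional probability of $\Gamma>E_r(\kappa,M)$ is therefore at most

$$
C\,2^L\exp\big(-cN'/(RM)\big).
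$$

By (9), this is at most $1/8$ when $C_0$ is large enough. $\square$

## 5. A Lower Bound for All Batch Algorithms

We construct a random convex function $u$ and take $g=\frac12-u$. The construction repeatedly replaces the tip of a cone by a randomly shifted cluster of smaller tips. A batch may locate a cluster, but it is unlikely to reach most of the tips in it.

### 5.1. Construction of the Instances

Let $M=4rN$, and let $\eta_0,\dots,\eta_{r-1}$ be given by (3). In this section only, set $\eta_r=\eta_{r+1}=E_r(\kappa,M)$. For $t<r$, let $m_t$ be the largest power of $2^d$ that does not exceed $\kappa_t$, and put $m_r=m_{r+1}=m_{r-1}$. Define

$$
b_t=\Big(\frac{m_t}{m_{t-1}}\Big)^{1/d},\qquad h_t=\frac{\eta_t}{8d\,(768d)^t},\qquad \sigma_0=\frac14,\qquad\sigma_t=\frac{\sigma_{t-1}}{2b_t},\qquad\rho_t=\frac{h_t}{\sigma_t}.
$$

The $b_t$ are positive integers, $m_0=1$, and $\rho_0=1/(2d)$. We need the inequalities

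$$
3b_t\rho_t\le\frac{\rho_{t-1}}{32d}\quad(1\le t\le r+1),\qquad\qquad
\Big(\frac{64d\,\rho_t}{\rho_{t-1}}\Big)^d\le\frac{m_{t-1}}M\quad(1\le t\le r). \tag{11}
$$

To verify them, note that $\rho_t/\rho_{t-1}=b_t\eta_t/(384d\,\eta_{t-1})$. For $t<r$, regularity gives

$$
b_t^d\le2^d\kappa_t/\kappa_{t-1}\le2^d(\eta_{t-1}/\eta_t)^{d/2}.
$$

Thus $b_t^2\eta_t/\eta_{t-1}\le4$. This also holds for $t\ge r$, where $b_t=1$, and it proves the first inequality.

For $t<r$, the recursion (3) gives

$$
\Big(\frac{b_t\eta_t}{\eta_{t-1}}\Big)^d=\frac{m_t}{m_{t-1}}\cdot\frac{\kappa_{t-1}^2}{M\kappa_t}\le\frac{4^dm_{t-1}}M .
$$

For $t=r$, the left-hand side equals $\kappa_{r-1}/M$ and obeys the same bound. The second inequality follows.

**The tree.** We build a tree with levels $0,\dots,r+1$, together with convex piecewise affine functions $u_t$ on $\mathbb R^d$. Level $t$ has $m_t$ nodes. Each node $v$ of that level has a cube $Q_v=c_v+[-\rho_t,\rho_t]^d$. These cubes are pairwise disjoint, and

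$$
u_t(w)=\ell_v(w)+\sigma_t\|w-c_v\|_1\quad\text{on }Q_v \tag{12}
$$

for an affine function $\ell_v$. By convexity, the right-hand side of (12) is a lower bound on $u_t$ everywhere.

The root has center $c=e/(2d)$ and cube $[0,1/d]^d\subseteq\Delta$. We take $u_0(w)=\frac14\|w-c\|_1$.

For each node $v$ of level $t-1$, draw an independent shift $\xi_v$ uniformly from $[0,\rho_{t-1}/(32d)]^d$. Define

$$
\psi_v(w)=\ell_v(w)+\frac{h_{t-1}}4+\sigma_t\sum_{j=0}^{b_t-1}\|w-c_v-\xi_v-3j\rho_te\|_1,
$$

and let $u_t$ be the maximum of $u_{t-1}$ and these functions. The $b_t^d$ children of $v$ have the centers

$$
c_v+\xi_v+3\rho_t(j_1,\dots,j_d),\qquad j_i\in\{0,\dots,b_t-1\}.
$$

By (11), each offset $\xi_v+3j\rho_te$ has $\ell_1$ norm at most $\rho_{t-1}/16$. The triangle inequality therefore gives

$$
\psi_v(w)-u_{t-1}(w)\le\frac9{32}h_{t-1}-\frac{\sigma_{t-1}}2\|w-c_v\|_1 . \tag{13}
$$

The right-hand side is negative outside the interior of $Q_v$, so $\psi_v$ changes the function only inside $Q_v$.

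The cubes of the children are pairwise disjoint. By (11), they lie in $\{w:\|w-c_v\|_1\le\rho_{t-1}/16\}\subseteq Q_v$, where $u_{t-1}\le\ell_v+h_{t-1}/16<\psi_v$. On each of these cubes, $\psi_v$ has exactly one breakpoint in each coordinate, located at the center. Thus (12) holds at level $t$. Finally, put $u=u_{r+1}$.

**The linear program.** The function $u$ agrees with $u_0$ outside the interior of the root cube. Its gradients therefore have maximum norm at most $1/4$. Evaluating at the vertices of $\Delta$ shows that $0\le u\le3/8$ on $\Delta$.

Every affine function $\ell$ that agrees with $u$ on an open subset of $\Delta$ consequently takes values in $[-1/2,3/8]$ on $\Delta$. Hence $\frac12-\ell(w)=w^Tz_\ell$ for a point $z_\ell\in[0,1]^n$. Let $X=Z$ be the convex hull of these finitely many points, and let $f$ be the identity. Then $g=\frac12-u$.

The optimal face of $Z$ at a weight $w$ is determined by the restriction of $u$ to any neighborhood of $w$. The same is true of the lexicographically smallest point of that face.

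### 5.2. Complexity of the Instances

LEMMA 5.1. *For every choice of the shifts, $u$ is affine on each of at most $Cr\kappa_{r-1}$ simplices that cover $\Delta$. Moreover, $K(\delta)\le C\kappa(\delta)\log(2/\delta)$ for all $\delta\in(0,1]$.*

PROOF. For a node $v$ of level $t-1$, cut $Q_v$ by the axis-parallel hyperplanes through $c_v$, through the centers of its children, and through the facets of their cubes. This gives at most $(3b_t+2)^d$ boxes, on each of which $u_{t-1}$ and $\psi_v$ are affine. Each box splits into at most $C$ simplices on which $u_t$ is affine.

By induction, $\Delta$ has a tiling by at most $C(m_0+\dots+m_t)$ simplices on which $u_t$ is affine, such that the cubes of level $t$ are unions of tiles. Taking $t=r+1$ proves the first claim.

If $\delta<h_r$, then $\kappa_{r-1}\le\kappa(\delta)$ and $r\le\log(2/\delta)$, so the second claim follows from the first. Otherwise, let $t\le r$ be the least index with $h_t\le\delta$. Summing (13) over the later levels gives $0\le u-u_t\le\delta/2$. This settles the case $t=0$.

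For $t\ge1$, the inequality $\delta<h_{t-1}$ implies $m_{t-1}\le\kappa(\delta)$ and $t\le\log(2/\delta)$. Outside the cubes of level $t-1$, keep the tiling for $u_{t-1}$, which has at most $Ctm_{t-1}$ simplices.

Inside such a cube $Q_v$, put $a=\lceil(\delta/(12dh_t))^{1/2}\rceil$. Cut each coordinate at $c_v$ and at the first, the last, and every $a$th breakpoint of $\psi_v$. There are at most $(b_t/a+4)^d$ resulting boxes. On each of them, $u_{t-1}$ is affine, and so are all but at most $d(a-1)$ of the absolute-value terms in $\psi_v$. The exceptional terms sum to at most

$$
d(a-1)\cdot3a\rho_t\sigma_t=3da(a-1)h_t\le\delta/2 .
$$

On each box, $u$ is therefore within $\delta$ of a maximum of two affine functions. The total number of simplices needed inside the cubes is at most

$$
Cm_{t-1}(b_t/a+4)^d\le C\big(m_{t-1}+m_t(h_t/\delta)^{d/2}\big).
$$

We have $m_t\le\kappa(\eta_t)\le\kappa(h_t)$ and $h_t\le\delta$. By regularity, the last expression is at most $C\kappa(\delta)$. $\square$

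### 5.3. Proof of the Lower Bound

PROOF OF THEOREM 3.2. Lemma 5.1 gives the assertions about $K$ and about the number of vertices. It remains to bound the error.

Run the algorithm on the random instance. Call the root *hidden*. For $1\le t\le r$, call a node of level $t$ hidden if its parent is hidden and no weight of batch $t$ lies in its cube. Since the cubes are nested, the cube of a hidden node of level $t$ is missed by all of the first $t$ batches.

Fix a node $v$ of level $t-1$. Condition on the randomness of the algorithm and on all shifts except those of $v$ and its descendants. This determines the cubes of $v$ and its ancestors, as well as the answers at all weights outside $Q_v$. By induction over the batches, it also determines whether $v$ is hidden and, if so, the weights of batch $t$.

The shift $\xi_v$ is still uniform under this conditioning. If $v$ is hidden, a weight of batch $t$ that lies in $Q_v$ therefore falls in the cube of a given child with probability at most

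$$
(64d\,\rho_t/\rho_{t-1})^d\le m_{t-1}/M,
$$

by (11). Every weight lies in at most one cube of level $t-1$. The expected number of nodes of level $t$ that are not hidden but have a hidden parent is consequently at most

$$
N\,b_t^d\,\frac{m_{t-1}}M=\frac{m_t}{4r}.
$$

All nodes of one level have equally many children. Summing over the levels shows that the expected fraction of nodes of level $r$ that are not hidden is at most $1/4$. With probability at least $3/4$, some node $v$ of level $r$ is therefore hidden.

Let $\tilde u$ be the convex function obtained by omitting $\psi_v$ from the maximum that defines $u$. It agrees with $u$ near every solved weight. Each affine piece $\ell$ associated with a returned point thus agrees with $\tilde u$ on an open set, and so $\ell\le\tilde u$ everywhere. In particular,

$$
\ell(c_v)\le\tilde u(c_v)=\ell_v(c_v)\le u(c_v)-h_r/4 .
$$

At the weight $c_v$, every convex combination of the returned points exceeds the optimal value by at least $h_r/4$. Since $f$ is linear, the error is at least $h_r/4$, which is the stated bound.

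Averaging over the shifts gives a fixed instance on which this occurs with probability at least $3/4$. $\square$

## 6. Rates for Particular Profiles

In this section, an algorithm *achieves* an error on a class of problems if it does so with probability at least $3/4$ on every member. Constants may depend on all parameters that are declared fixed.

### 6.1. Surfaces of Low Dimension

COROLLARY 6.1. *Fix $n$, $r$, $k\in[0,d]$, and $A\ge A_0$. Consider the problems of profile $\delta^{-k/2}$ with constant $A$. For large $N$, the least error achievable with $r$ batches of size $N$ lies between*

$$
cN^{-\beta_r}\qquad\text{and}\qquad C\big(N/\log^{n+2}N\big)^{-\beta_r},
$$

*where $\beta_r$ is given by (1). Algorithm 3.1 attains the upper bound without knowing $k$ or $A$.*

PROOF. For this profile, $\varphi_t=\eta_t^{d-k/2}$ and $\kappa_t\varphi_t=\eta_t^{d-k}=\varphi_t^\theta$. The recursion (3) becomes $\varphi_{t+1}=\varphi_t^\theta/M$ with $\varphi_0=1$. Hence $E_r(\kappa,M)=M^{-\beta_r}$, and Theorems 3.1 and 3.2 apply. $\square$

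COROLLARY 6.2. *Fix $n$, $k\in(0,d)$, $A\ge A_0$, and $b\ge n+3$. On the class of Corollary 6.1, the least number of batches of size $\lfloor\varepsilon^{-k/2}\log^b(1/\varepsilon)\rfloor$ that achieves error $\varepsilon$ is*

$$
(1+o(1))\,\frac{\log\log(1/\varepsilon)}{\log(1/\theta)}\qquad\text{as }\varepsilon\to0 .
$$

PROOF. Here $0<\theta<1$, and

$$
\beta_r=\frac2k-\frac{\theta^{r-1}}{d(1-\theta)}.
$$

Let $r=1+\lceil\log\log(1/\varepsilon)/\log(1/\theta)\rceil$. Then $2/k-\beta_r=O(1/\log(1/\varepsilon))$, so $M^{-\beta_r}\le\varepsilon$ for some $M=O(\varepsilon^{-k/2})$. Since $L=O(\log(1/\varepsilon)\log\log(1/\varepsilon))$, the batch size satisfies the condition of Theorem 3.1 for small $\varepsilon$.

Suppose that a smaller $r$ suffices. Theorem 3.2 then requires

$$
\varepsilon\ge\frac{(4rN)^{-\beta_r}}{32d\,(768d)^r}.
$$

Taking logarithms gives $\theta^r\log(1/\varepsilon)=O(\log\log(1/\varepsilon))$, which implies the claimed lower bound on $r$. $\square$

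### 6.2. Surfaces with a Small Approximation

COROLLARY 6.3. *Fix $n$ and $r\ge2$. Let $0<\varepsilon\le1$ and $1\le H\le\varepsilon^{-d/2}$. On problems with $K(\varepsilon)\le H$, Algorithm 3.1 achieves $\Gamma\le\varepsilon$ with batches of size*

$$
O\big(H^{1-2/r}\varepsilon^{-d/r}\log^{n+2}(2/\varepsilon)\big).
$$

*Conversely, achieving error $\varepsilon$ requires batches of size $\Omega(H^{1-2/r}\varepsilon^{-d/r})$, even on linear programs for which $Z$ has $O(H)$ vertices and $K(\delta)=O(H)$ for all $\delta$.*

PROOF. Take $\kappa(\delta)=\min\{H,\delta^{-d/2}\}$, and note that $\varphi_1=1/M$. If $M\ge H$, then $\kappa_t=H$ for all $t\ge1$, and $E_r^d=H^{r-2}/M^r$. If $M<H$, then $\kappa_t=M$ for all $t\ge1$, and $E_r^d=M^{-2}$.

For the upper bound, choose $M=H^{1-2/r}\varepsilon^{-d/r}$, which lies between $H$ and $\varepsilon^{-d/2}$. Then $E_r=\varepsilon$. By (5), we have $K(\eta_t)\le K(\varepsilon)\le\kappa_t$ for $1\le t\le r-2$. Theorem 3.1 therefore applies with $A=1$.

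For the lower bound, Theorem 3.2 requires $E_r(\kappa,4rN)\le C\varepsilon$. Both expressions for $E_r$ give the claim, because $\varepsilon^{-d/2}\ge H^{1-2/r}\varepsilon^{-d/r}$. $\square$

By Proposition 2.1(i), the hypothesis $K(\varepsilon)\le H$ holds whenever a sequential sandwich algorithm certifies $\varepsilon$ with a nondegenerate outer approximation of at most $H$ vertices. For $n\le3$, Proposition 2.1(ii) shows that the corollary also gives the trade-off in terms of the size of a smallest $\varepsilon$-approximation in objective space.

## 7. Summary and Discussion

For a fixed number of objectives, the recursion (3) describes the value of each further round of feedback, up to logarithmic factors in the batch size. Every batch but the last reduces the joint volume of unresolved weights and objective vectors. The last batch converts that volume into a uniform error bound. Theorem 3.2 shows that no choice of weights improves on the resulting rate over a regular complexity class.

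The results have several limits. They concern exact weighted-sum solves, and other scalarizations can need less feedback. The constants grow at least exponentially with $n$, and we have neither optimized the sampling step nor tested it numerically. The lower bounds use polyhedral instances, so a narrower class, such as the smooth problems of Proposition 2.1(iii), may admit faster rates. Finally, for four or more objectives, $K(\varepsilon)$ need not be comparable to the number of points in a smallest approximation. We have not determined the trade-off in terms of that number.
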